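# How Much Lexical Ambiguity Does a Context-Free Language Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa (1993) showed that a classical categorial grammar with at most $k$ types for each of $s$ letters can be replaced by a context-free grammar with fewer than $2ks$ rules. We determine the cost of the opposite translation. For context-free grammars with $m$ rules and no $\epsilon$-rules or unit rules, $\Theta(sm)$ types per letter and $\Theta(s^2m)$ lexical entries are sufficient and, in the worst case, necessary. The constants are absolute, and the lower bound holds whenever $2\le s\le m/2^{40\sqrt{\log m}}$. It allows both slashes and types of any order and length. In particular, over an alphabet of $m$ letters, the theorem of Bar-Hillel, Gaifman, and Shamir costs $m^{3-o(1)}$ lexical entries.

*Keywords and Phrases:* categorial grammar, context-free languages, descriptional complexity, $k$-valued grammars, lexical ambiguity, operator normal form.

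## 1 Introduction

A categorial grammar keeps all its information in the lexicon, so a letter that plays several roles must have several types. A grammar is *$k$-valued* if no letter has more than $k$ types. The number $k$ is important in learning theory. Every $\epsilon$-free context-free language has a $k$-valued grammar for some $k$ (Bar-Hillel, Gaifman, and Shamir 1960), and for each fixed $k$ the $k$-valued grammars can be learned from positive data (Kanazawa 1993). The corresponding language classes form a strict hierarchy (Kanazawa 1998; see also Costa Florêncio and Fernau 2012).

Bounding the number of rules gives another hierarchy of learnable classes (Shinohara 1990). In an appendix, Kanazawa (1993) embeds his hierarchy in Shinohara's: over $s$ letters, a $k$-valued language needs fewer than $2ks$ context-free rules. This suggests a converse question. If a language has a context-free grammar with $m$ rules, how large must $k$ be?

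The closest earlier work concerns normal forms. A grammar without $\epsilon$-rules or unit rules can be put into Greibach form at cubic cost (Rosenkrantz 1967, Blum and Koch 1999), and the published lower bounds we know of are quadratic (Kelemenová 1984). Lower bounds for Greibach form do not transfer to categorial grammars, however. A Greibach rule must be attached to the first letter of a phrase, whereas the head of a categorial phrase can stand anywhere in it. Moreover, with higher-order types a single lexical entry can supply arguments of many different types.

In this paper, we show that the answer is $k=\Theta(sm)$, and that the whole lexicon needs $\Theta(s^2m)$ entries, for all $s$ from $2$ up to $m^{1-o(1)}$. The upper bound adapts the classical construction of operator normal form (see Autebert, Berstel, and Boasson 1997). That construction detaches the first letter of a phrase, uses it as a head, and remembers it while generating the rest of the phrase. An entry then records a rule, a remembered letter, and its own letter, which gives $m\cdot s\cdot s$ entries.

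Our contribution is the matching lower bound. We construct a language in which every parse must either detach and remember a letter or give some head an even more expensive task. The counting uses the familiar exchange of phrases between strings of equal length (Ogden, Ross, and Winklmann 1985, Filmus 2011).

It is essential that the language itself be preserved. If letters may be encoded by strings over a new alphabet, one type per letter suffices (Vishnikin and Okhotin 2025).

## 2 Preliminaries

### 2.1 Context-Free Grammars

Let $\Sigma$ be an alphabet of $s$ letters. Languages are subsets of $\Sigma^+$, and their members are called *sentences*. Logarithms are to base 2.

A context-free grammar is *proper* if it has no rule $X\to\epsilon$ and no rule $X\to Y$ with $Y$ a non-terminal. Rules may have any length. Let $\mathcal{CF}_m$ be the class of languages over $\Sigma$ that have a proper grammar with at most $m$ rules.

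A context-free grammar is *lexicalized* if each rule contains a letter. In that case we designate one letter occurrence in each rule as its *anchor*.

### 2.2 Classical Categorial Grammars

Types are built from primitive types, one of which is $t$, by means of $/$ and $\backslash$. A *categorial grammar* $G$ is a finite set of *entries* $\langle a,A\rangle$, where $a$ is a letter and $A$ a type.

A *parse* of a string chooses an entry for the letter at each position. It then reduces the resulting sequence of types to $t$, along a binary tree, using
$$B/A,\ A\Rightarrow B\qquad\text{and}\qquad A,\ A\backslash B\Rightarrow B .$$
The daughter of type $B/A$ or $A\backslash B$ is the *functor*, and the other is the *argument*. We write $\mathrm L(G)$ for the set of strings that have a parse, and $\mathcal L_k$ for the class of languages of $k$-valued grammars.

Each subtree of a parse occupies an interval of positions, called a *constituent*. Its *head* is the position reached by descending through functors. The constituents with head $j$ form a chain $\{j\}=J_0\subset J_1\subset\cdots$, and are the *projections* of $j$. Any constituent that contains $j$ and lies within a projection of $j$ is itself a projection of $j$. The entry at $j$ and the number $d$ determine the type of $J_d$. They also determine the types and sides of the $d$ arguments used to form it.

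**Definition** A *segment* of $j$ is either a projection $J_d$ or, for $i<d$, the part of $J_d$ on one side of $J_i$, if that part is non-empty. Its *index* is $d$ in the first case and $\langle i,d,\text{side}\rangle$ in the second.

**Lemma 1** *Take parses of two sentences of $\mathrm L(G)$, and an interval in each. Suppose the intervals are constituents of the same type, or are segments with the same index of positions carrying the same entry. Then replacing the contents of one interval by those of the other gives a sentence of $\mathrm L(G)$.*

PROOF. Subtrees of the same type are interchangeable. A segment that is not a projection is a concatenation of arguments whose types are determined by the entry and the index. Interchange these arguments one by one. ∎

The starting point of the paper is Proposition 41 of Kanazawa (1993).

**Theorem 1 (Kanazawa)** *Every language in $\mathcal L_k$ has an $\epsilon$-free context-free grammar with at most $2ks-1$ rules.*

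His construction produces no unit rules, so $\mathcal L_k\subseteq\mathcal{CF}_{2ks-1}$.

**Definition** Let $\kappa(s,m)$ be the least $k$ such that $\mathcal{CF}_m\subseteq\mathcal L_k$. Let $\nu(s,m)$ be the least $N$ such that every language in $\mathcal{CF}_m$ has a categorial grammar with at most $N$ entries.

**Theorem 2 (Main Theorem)** *If $2\le s\le m/2^{40\sqrt{\log m}}$, then*
$$2^{-21}sm\le\kappa(s,m)\le7sm\qquad\text{and}\qquad 2^{-21}s^2m\le\nu(s,m)\le7s^2m .$$

Since $\nu\le s\kappa$, it suffices to bound $\kappa$ from above and $\nu$ from below. For any fixed alphabet of at least two letters, the hypothesis holds for all large $m$.

## 3 The Upper Bound

**Lemma 2** *A lexicalized grammar has an equivalent categorial grammar in which the number of types of each letter exceeds the number of rules it anchors by at most one.*

PROOF. Regard the non-terminals as primitive types, with $t$ as the start symbol. Assign each letter $b$ a new primitive type $p_b$, and replace the occurrences of $b$ that are not anchors by $p_b$. For each rule $X\to Y_1\cdots Y_i\,a\,Z_1\cdots Z_j$, assign to $a$ the type that takes $Z_1,\dots,Z_j$ on the right, then $Y_i,\dots,Y_1$ on the left, and returns $X$. All arguments are primitive, so parses correspond to derivation trees. ∎

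**Proposition 3** *For all $s,m\ge1$, we have $\kappa(s,m)\le7m\min(s,m)$.*

PROOF. Take a proper grammar with at most $m$ rules. We may assume that it has at most $m$ non-terminals. Introduce a non-terminal $X^a$ for each non-terminal $X$ and letter $a$. For a letter or non-terminal $Y$, let $Q(Y,a)$ contain $Y^a$ if $Y$ is a non-terminal, and contain $\epsilon$ if $Y=a$ or $Y\to a$ is a rule. The new rules are:

- $X\to a\beta$, for $\beta\in Q(X,a)$, with anchor $a$;
- $X^a\to\beta\,b\,\gamma\,Y_3\cdots Y_l$, for each old rule $X\to Y_1\cdots Y_l$ with $l\ge2$, each letter $b$, and all $\beta\in Q(Y_1,a)$ and $\gamma\in Q(Y_2,b)$, with anchor $b$.

A simultaneous induction on the length of $w\in\Sigma^+$ gives two facts. The symbol $X$ derives $w$ in the new grammar just in case it does in the old. The symbol $X^a$ derives $w$ just in case $X$ derives $aw$ in the old grammar.

Thus $X^a$ derives nothing unless some old right-hand side begins with $a$, and we may drop its rules otherwise. Each letter then anchors at most $2m+4m\min(s,m)$ rules. Apply Lemma 2. ∎

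## 4 A Hard Language

### 4.1 Definition of the Language

Fix positive integers $r$ and $n$ such that
$$r\le n-30g,\qquad\text{where } g=\lceil\sqrt n\,\rceil. \tag{1}$$
This implies $g>30$.

The alphabet has $2^r$ *end letters* $a_x$, for $x\in\{0,1\}^r$, and twenty *ordinary letters*. The latter are the ten triples $(i,-,0)$ and $(i,o,f)$ with $i,o,f\in\{0,1\}$, together with a barred copy of each. A letter with $f=1$ is *marked*.

The first group of rules operates a queue of bits. Here $x,y$ are bit strings, and $h$ counts marked letters.
$$\begin{aligned}
O_{x,0}&\to a_x &&(|x|=r),\\
O_{yi,0}&\to O_{y,0}\ (i,-,0) &&(r\le|y|<n),\\
O_{yi,h+f}&\to O_{oy,h}\ (i,o,f) &&(|y|=n-1,\ 0\le h\le h+f\le2).
\end{aligned}$$
The non-terminals $\bar O_{y,h}$ have the same rules, with right-hand sides reversed and everything except end letters barred.

The remaining rules build a complete binary tree of height $g+3$. A *label* is a string of $n-2g$ bits.
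$$\begin{aligned}
X_{z,0}&\to O_{y,2}\ \bar O_{y,2} &&(|y|=n,\text{ and the label $z$ is a prefix of }y),\\
X_{z,h+1}&\to X_{z',h}\ X_{z\oplus z',h} &&(0\le h<g+3).
\end{aligned}$$
In the last rule, $z'$ is any label obtained from $z$ by deleting its first $g$ bits and appending $g$ bits, and $\oplus$ is bitwise addition modulo 2. All the $X_{z,g+3}$ are identified with the start symbol.

Let $L_{r,n}$ be the language generated. The $O$ and $\bar O$ rules number at most $13\cdot2^n$ each, and the two kinds of $X$ rules at most $2^n$ each. The total is at most $28\cdot2^n$.

A sentence consists of $2^{g+3}$ *blocks*, each derived from some $X_{z,0}$. A block consists of a *left arm* and a *right arm*, derived from $O_{y,2}$ and $\bar O_{y,2}$. The end letters and the bars make this division unique. Each arm contains one end letter and two marked letters.

From now on, *node* means a node of the complete binary tree whose leaves are the blocks. Blocks have height 0. Either arm of a block determines the block's label, and the label of a higher node is the sum of its daughters' labels. So the label of a node is determined by the letters below it.

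### 4.2 Standard Sentences

Number the *places* of an arm $r,r+1,\dots$, starting at its end letter. In a right arm, the numbers increase leftwards.

**Definition** A sentence is *standard* if, in every arm, the last place is $5n$ and the marked letters are at places $2n$ and $3n$.

All standard sentences have the same length $\ell$, and $\ell\le80n2^g\le2^{2g}$.

An arm of a standard sentence passes bits $x_1,\dots,x_{5n}$ through the queue. The end letter displays $x_1,\dots,x_r$. Place $p>r$ displays $x_p$, and also $x_{p-n}$ if $p>n$. The *private bits* $x_1,\dots,x_{4n}$ are displayed twice in the arm. The *shared bits* $x_{4n+1},\dots,x_{5n}$ are common to the two arms of the block, and are displayed once in each. Thus every bit has two displays, less than $2n$ positions apart.

For $n\le p\le5n$, *gap $p$* of an arm is the boundary of place $p$ on the side away from the end letter. Its *window* is $W_p=\{x_{p-n+1},\dots,x_p\}$. These are exactly the bits whose displays lie on opposite sides of the gap.

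We generate a random standard sentence by choosing the following uniformly and independently:

- the root label;
- the $g$ appended bits at each internal node;
- the last $2g$ shared bits of each block;
- all private bits.

**Lemma 4** *The following hold.*

1. *If two nodes are at distance at most 5, each value of the label of one is compatible with at most $2^{5g}$ values of the label of the other.*
2. *Every label is uniformly distributed.*
3. *The bits of a block are jointly uniform, and are independent of the labels at heights $\ge g$.*

PROOF. Let $y$ be the label of an internal node followed by its $g$ appended bits. Bit $p$ of a daughter's label is $y_{p+g}$ or $y_{p+g}\oplus y_p$, according to the side. So the mother's label leaves $2^g$ possibilities for the daughter's. Conversely, the daughter's label and $y_1,\dots,y_g$ determine $y$. This proves part 1.

Suppose that the last $i$ bits of the mother's label are uniform and the others are fixed. Then the last $\min(i+g,n-2g)$ bits of the daughter's label are uniform and the others are fixed. Indeed, for each of these last positions $p$, the bit $y_{p+g}$ is uniform and independent of $y_1,\dots,y_{p+g-1}$.

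Starting at the root with $i=n-2g$ gives part 2. For part 3, fix all labels at heights $\ge g$, and start with $i=0$ at the block's ancestor of height $g$. Since $g^2\ge n$, the block's label is uniform. Its other bits are chosen independently. ∎

### 4.3 What an Interval Determines

**Definition** Let $I$ be an interval of $\{1,\dots,\ell\}$.

- $I$ *separates* a bit if it contains exactly one of the bit's displays.
- A node is *inside* $I$ if, on standard sentences, its label is a function of the letters in $I$. It is *outside* $I$ if its label is a function of the other letters.
- $I$ *pins* a node $u$ if $u$ is inside $I$ and some node within distance 5 of $u$ is outside $I$.

A node is inside $I$ if $I$ contains all the letters below it, and outside $I$ if $I$ contains none of them. For a block, it is enough that $I$ contain, or respectively miss, places $4n+1,\dots,5n$ of one arm.

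**Lemma 5** *Let $h\le g$. If some node of height $h$ is inside $I$ and some node of height $h$ is outside $I$, then $I$ pins a node of height at least $h$.*

PROOF. Consider the nodes of height at least $h+2$. Each has four granddaughters, of which at most two straddle an end of $I$. So each has a granddaughter inside $I$ or a granddaughter outside $I$. Both possibilities occur, and the nodes considered form a connected set. Hence there are two of them, equal or adjacent, one with a granddaughter inside and the other with a granddaughter outside. These granddaughters are at distance at most 5. ∎

**Lemma 6** *Let $E$ be a set of standard sentences. Suppose that for all $w,w'\in E$, the string that agrees with $w$ on $I$ and with $w'$ elsewhere is in $L_{r,n}$. Then each bit separated by $I$ is constant on $E$, and the label of each node pinned by $I$ takes at most $2^{5g}$ values on $E$.*

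PROOF. Fix $w'$. The mixed sentence is standard, because its end letters, bars, and marks are at the standard positions. The two displays of a separated bit must agree in it, so the bit has the same value in $w$ and $w'$. In the mixed sentence, a pinned node has its label from $w$, and a node within distance 5 has its label from $w'$. Apply Lemma 4. ∎

## 5 Proof of the Main Theorem

### 5.1 The Case of Twenty Ordinary Letters

Let $G$ be any categorial grammar for $L_{r,n}$. Let $N_o$ and $N_e$ be its numbers of entries for ordinary letters and for end letters. We describe two situations, one of which occurs in every parse of a standard sentence. We then show that a small grammar cannot cover all standard sentences by means of them.

**Definition** In a parse of a standard sentence, the *junction* of an arm is the smallest constituent $K$ containing both its marked letters. Let $K_1$ and $K_2$ be the daughters of $K$ containing places $2n$ and $3n$, respectively. The arm is *opened* if $K_1$ consists of places $q+1,\dots,p$ and $K_2$ of places $p+1,\dots,p'$, where
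$$r\le q<n\qquad\text{and}\qquad p'-p\le n .$$

In an opened arm, $2n\le p<3n\le p'<4n$. The junction excludes the end letter but contains the second displays of its bits, so its type has to remember that letter.

**Definition** In a parse of a standard sentence, a position $j$ is *overloaded* if there are segments $I,I'$ of $j$, possibly equal, and a window $W$ with the following properties. Every bit of $W$ is separated by $I$ or by $I'$. If $j$ holds an end letter, that letter displays no bit of $W$. Finally, one of the following holds:

(O1) $I$ pins a node $u$, and either $u$ has height at least $g$ or $W$ consists of private bits.

(O2) $j$ holds an ordinary letter, and $I$ separates every bit of a window $W'$ that lies in the same block as $W$ and is disjoint from it.

**Lemma 7 (Key Lemma)** *In every parse of a standard sentence, some arm is opened or some position is overloaded.*

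PROOF. Descend from the whole sentence through longer daughters to a constituent $J$ with $\ell/3<|J|\le2\ell/3$. The eight nodes of height $g$ span $\ell/8$ positions each. So $J$ contains one of these spans and misses another. By Lemma 5, $J$ pins a node of height at least $g$.

Let $j$ be the head of $J$, and let $\alpha$ be the arm containing $j$. We take $\alpha$ to be a left arm, the other case being the mirror image. Places, gaps, and windows refer to $\alpha$ unless otherwise stated.

**Claim** If a projection $J_i\subseteq J$ of $j$ has its right end at a gap $p\ge2n$, then $j$ is overloaded.

To see this, let $I'$ be the part of $J$ to the right of $J_i$, or $J$ itself if that part is empty. Consider a bit of $W_p$. If its right display is in $J$, then $I'$ separates it. Otherwise $J$ ends between the two displays. Since $|J|>2n$, the left display is then in $J$, and $J$ separates the bit. As $p\ge2n$, no end letter displays a bit of $W_p$. So (O1) holds with $I=J$, which proves the Claim.

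If $j$ is at a place $p\ge2n$, the Claim applies to $J_0=\{j\}$. Assume therefore that $j$ lies before place $2n$. Let $K$ be the junction of $\alpha$, and let gap $p$ divide $K_1$ from $K_2$. Then $2n\le p<3n$.

CASE 1. $K$ contains the end letter of $\alpha$. Then $K_1$ contains $j$, so $K_1$ and $J$ are nested. If $K_1\subseteq J$, then $K_1$ is a projection of $j$ and the Claim applies.

If $J\subset K_1$, then $K_1$ contains a whole block. The block of $\alpha$ is outside $K_1$, since $K_1$ misses its right arm. By Lemma 5, $K_1$ pins a node. It also separates the bits of $W_p$, which are private and are displayed by no end letter. So the head of $K_1$ is overloaded by (O1).

CASE 2. $K$ begins at place $q+1$, where $r\le q<2n$. If $q<n$ and $|K_2|\le n$, then $\alpha$ is opened. Otherwise put $I=K$ if $q\ge n$, and $I=K_2$ if $q<n$.

In either event, $I\subseteq K$ is a constituent of length greater than $n$ that begins at a gap $p_0$ with $n\le p_0<3n$. It contains the right display, but not the left, of every bit of $W=W_{p_0}$. These bits are private. The only end letter that could display one of them is that of $\alpha$, which is not in $I$. We show that the head of $I$ is overloaded.

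CASE 2A. $I$ ends at one of the gaps $n,\dots,5n$ of either arm of the same block. Then $I$ contains only ordinary letters. Let $W'$ be the window of that gap. A bit of $W'$ has its right display beyond $I$, so it is not in $W$. Hence its displays are not on opposite sides of gap $p_0$, and its left display is in $I$. Thus (O2) holds.

CASE 2B. $I$ extends further. Then it contains places $4n+1,\dots,5n$ of $\alpha$, so the block of $\alpha$ is inside $I$. If this is not the first block, the first block is outside $I$. If it is the first block, then $J$ contains both marked letters of $\alpha$, and so $I\subseteq K\subseteq J$. Since $J$ begins in the first block and $|J|\le2\ell/3$, the last block is outside $I$. In both situations $I$ pins a node by Lemma 5, and (O1) holds. ∎

**Lemma 8** *For each arm $\alpha$ there is a set $B_\alpha$ of assignments to its private bits, of probability at most $2^{2-r-n}N_o$, such that $\alpha$ can be opened only if the values of its private bits lie in $B_\alpha$.*

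PROOF. The junction $K$ of an opened arm has an ordinary letter as its head. We first show that the entry of this head determines the types of $K_1$ and $K_2$.

Define the *weight* of a string to be its number of marked letters minus twice its number of end letters. Every sentence of $L_{r,n}$, standard or not, has weight 0. By Lemma 1, constituents of the same type have the same weight. Now $K$ has weight 2, and every constituent properly contained in it has weight at most 1.

Suppose that two such junctions are the $d$th and $d'$th projections of heads with the same entry, where $d<d'$. The $d$th projection of the second head has the type of the first junction, and so has weight 2. It is properly contained in the second junction, a contradiction. So the entry determines $d$, and with it the types of the left and right daughters.

Fix the entry and the numbers $q,p,p'$. Let $E$ be the set of standard sentences having a parse that opens $\alpha$ with these data. By Lemma 1, Lemma 6 applies to $E$ with either $K_1$ or $K_2$ as the interval. The interval $K_1$ separates $x_1,\dots,x_q$ and $x_{p-n+1},\dots,x_p$. The interval $K_2$ separates $x_{p+1},\dots,x_{p'}$. These $q+n+(p'-p)$ distinct private bits are therefore constant on $E$.

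Let $B_\alpha$ consist of the assignments that agree with these constants for some non-empty $E$. For each $\delta\ge1$, there are $\delta$ pairs $p<3n\le p'$ with $p'-p=\delta$. So the probability of $B_\alpha$ is at most
$$N_o\cdot2^{-n}\sum_{q\ge r}2^{-q}\sum_{\delta\ge1}\delta2^{-\delta}=2^{2-r-n}N_o .\qquad∎$$

**Lemma 9** *The standard sentences that have a parse with an overloaded position are covered by a family of events whose probabilities sum to at most*
$$2^{29g+1-2n}\,(N_o+2^{-r}N_e).$$
*Each event depends only on labels, shared bits, and the private bits of at most two arms.*

PROOF. An overloading is described by the following data: the position $j$, the intervals $I,I'$ with their indices, the window $W$, and the node $u$ or window $W'$. There are at most $\ell^2$ intervals, $\ell^2$ indices, $\ell$ windows, and $\ell$ nodes. So there are at most $2\ell^{11}\le2^{22g+1}$ descriptions.

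Fix a description and the entry at $j$. Let $E$ be the set of standard sentences having a parse with these data. By Lemmas 1 and 6, $W$ is constant on $E$.

Under (O1), the label of $u$ lies in a fixed set of at most $2^{5g}$ values. The window and the label are uniform and independent. This follows from Lemma 4 and from the independent choice of private bits. So $E$ is contained in an event of probability at most
$$2^{-n}\cdot2^{5g}\cdot2^{-(n-2g)}=2^{7g-2n}.$$
If the entry belongs to an end letter, it fixes $r$ further private bits, none of them in $W$. Adding this condition to the event multiplies the probability by $2^{-r}$.

Under (O2), the entry belongs to an ordinary letter, and $2n$ bits of one block are constant on $E$. This gives an event of probability $2^{-2n}$.

Each of these events involves private bits of at most two arms. Summing over descriptions and entries gives the bound. ∎

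**Proposition 10** *Every categorial grammar for $L_{r,n}$ satisfies $N_o+2^{-r}N_e>2^{r+n-3}$.*

PROOF. Suppose not. Then each $B_\alpha$ has probability at most $1/2$. Condition the random standard sentence on the private bits of every arm $\alpha$ lying outside $B_\alpha$. Under this condition no parse opens an arm.

The private bits of different arms are independent of each other and of all the other choices. So the conditioning multiplies the probability of each event of Lemma 9 by at most 4. By (1), the conditional probability that some parse has an overloaded position is at most
$$4\cdot2^{29g+1-2n}\cdot2^{r+n-3}=2^{29g+r-n}<1 .$$
Hence some standard sentence has no parse with an opened arm or an overloaded position. By the Key Lemma it has no parse at all, a contradiction. ∎

### 5.2 The General Case

Proposition 10 supplies the factors for the rule and the remembered letter. The factor for the head's own letter comes from making many copies of the ordinary letters.

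**Proposition 11** *If $64\le s\le m/2^{40\sqrt{\log m}}$, there is a grammar in Chomsky normal form, with at most $m$ rules and at most $s$ letters, such that every equivalent categorial grammar has more than $2^{-21}s^2m$ entries.*

PROOF. Put $r=\lfloor\log s\rfloor-5$ and $n=\lfloor\log m\rfloor-5$. The hypothesis forces $\sqrt{\log m}\ge40$, so
$$n-r\ge40\sqrt{\log m}-1\ge30\bigl(\sqrt{\log m}+1\bigr)\ge30g .$$
Thus (1) holds.

In the grammar of section 4.1, replace each ordinary letter $b$ by a non-terminal $Y_b$. Give it the rules $Y_b\to b^{(c)}$ for $1\le c\le2^r$, where the $b^{(c)}$ are new letters. The result is in Chomsky normal form. It has $21\cdot2^r\le s$ letters and at most $29\cdot2^n\le m$ rules.

Let $G$ be an equivalent categorial grammar. Suppose it has $N_e$ entries for end letters and $N^{(c)}$ entries for letters with superscript $c$. For fixed $c$, these entries generate exactly the sentences of $\mathrm L(G)$ made of those letters, and these sentences form a copy of $L_{r,n}$. By Proposition 10,
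$$N^{(c)}+2^{-r}N_e>2^{r+n-3}.$$
Summing over $c$ shows that $G$ has more than $2^{2r+n-3}$ entries. Finally, $2^r>s/64$ and $2^n>m/64$. ∎

PROOF OF THEOREM 2. The upper bounds follow from Proposition 3. The lower bounds for $s\ge64$ follow from Proposition 11.

For $2\le s<64$, Lemma 14 in the Appendix gives a language in $\mathcal{CF}_m$ that has no context-free grammar with fewer than $m$ rules. A categorial grammar for it with $N$ entries is $N$-valued. So Theorem 1 gives $N>m/(2s)>2^{-21}s^2m$. ∎

Both $\kappa$ and $\nu$ are non-decreasing in $s$. Applying Theorem 2 with $s=\lfloor m/2^{40\sqrt{\log m}}\rfloor$, together with Proposition 3, gives the exponents for large alphabets.

**Corollary 12** *As $m\to\infty$,*
$$\frac{m^2}{2^{O(\sqrt{\log m})}}\le\max_s\kappa(s,m)\le7m^2
\qquad\text{and}\qquad
\frac{m^3}{2^{O(\sqrt{\log m})}}\le\nu(m,m)\le7m^3 .$$

## 6 Discussions

### 6.1 The Two Learnable Hierarchies

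Kanazawa's learner for $k$-valued grammars, run with $k=7sm$, identifies every language in $\mathcal{CF}_m$. By the main theorem, this choice of $k$ is optimal up to a constant factor in the stated range.

Kanazawa also considers learning from *disambiguated strings*, in which each letter carries a subscript telling which of its types is used. For some languages with $m$ rules, the data must then contain $\Omega(sm)$ different subscripts on a single letter, whichever categorial grammar supplies them.

The Appendix shows that, for $k\ge2$, Theorem 1 is also sharp up to a constant factor. So passing from types per letter to rules costs a factor of order $s$, and passing back costs another.

### 6.2 Normal Forms

Proposition 3 uses only types with primitive arguments. Higher-order types therefore improve the worst-case bound by at most a constant factor in the range of Theorem 2. Lemma 2 also carries the lower bound over to context-free grammars.

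**Corollary 13** *Every lexicalized grammar for the language of Proposition 11 has more than $2^{-21}s^2m-s$ rules.*

An *operator grammar* is one in which no right-hand side contains two adjacent non-terminals. Proper operator grammars are lexicalized. On input in Chomsky normal form, the construction in Proposition 3 yields one with $O(s^2m)$ rules. The classical conversion to operator form is thus optimal up to a constant factor in the range of Proposition 11.

### 6.3 Limits of the Result

For $m/2^{40\sqrt{\log m}}<s\le m$, our bounds differ by a factor $2^{O(\sqrt{\log m})}$. We do not know whether $\nu(m,m)=\Theta(m^3)$.

If unit rules are allowed, the lower bounds still hold. Eliminating those rules first gives the upper bound $k\le7sm^2$, and we leave the exact order open.

If $\epsilon$-rules are allowed, no bound exists. The three rules $S\to aA^j$, $A\to a$, $A\to\epsilon$ generate $\{a,\dots,a^{j+1}\}$. These languages form an infinite ascending chain. No $\mathcal L_k$ contains such a chain, since it has finite elasticity (Kanazawa 1993, Appendix).

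## Appendix: Sharpness of Kanazawa's Translation

Finite languages that need one rule per sentence are well known (Bucher, Maurer, Culik, and Wotschke 1981). We use the following variant. Let $a\ne b$ be letters, let $c_1,\dots,c_M$ be arbitrary letters, and put
$$w_i=c_i\,a^{3^i}\,b^{4\cdot3^i}\,a^{3^i}.$$

**Lemma 14** *The language $\{w_1,\dots,w_M\}$ is in $\mathcal{CF}_M$, and every context-free grammar for it has at least $M$ rules.*

PROOF. The rules $S\to w_i$ prove the first assertion.

If $w_i=uyv$ and $uy'v$ is a different sentence, then $|u|+|v|\le2\cdot3^i+1$, and so $|y|>|w_i|/2$. Hence a symbol that yields at most half of $w_i$ in a derivation of $w_i$ derives no other string.

In a derivation of $w_i$, take the lowest rule application that yields more than half of $w_i$. Its right-hand side derives only one string, whose length lies in $(|w_i|/2,\,|w_i|]$. These ranges are disjoint for different $i$, so the rules are different. ∎

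**Proposition 15** *For $s,k\ge2$, the least $m$ with $\mathcal L_k\subseteq\mathcal{CF}_m$ lies between $(k-1)s$ and $2ks-1$.*

PROOF. The upper bound is Kanazawa's. For the lower bound, take $M=(k-1)s$, and let each letter occur $k-1$ times among the $c_i$. Anchor $S\to w_i$ at $c_i$. The language is in $\mathcal L_k$ by Lemma 2, and it needs $M$ rules by Lemma 14. ∎

## References

Autebert, J.-M., J. Berstel, and L. Boasson, 1997, Context-free languages and pushdown automata, in G. Rozenberg and A. Salomaa (eds.), *Handbook of Formal Languages*, vol. 1, Springer, Berlin.

Bar-Hillel, Y., C. Gaifman, and E. Shamir, 1960, On categorial and phrase-structure grammars, *Bulletin of the Research Council of Israel* **9F**, 1–16.

Blum, N. and R. Koch, 1999, Greibach normal form transformation revisited, *Information and Computation* **150**, 112–118.

Bucher, W., H. A. Maurer, K. Culik II, and D. Wotschke, 1981, Concise description of finite languages, *Theoretical Computer Science* **14**, 227–246.

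Costa Florêncio, C. and H. Fernau, 2012, On families of categorial grammars of bounded value, their learnability and related complexity questions, *Theoretical Computer Science* **452**, 21–38.

Filmus, Y., 2011, Lower bounds for context-free grammars, *Information Processing Letters* **111**, 895–898.

Kanazawa, M., 1993, *Identification in the Limit of Categorial Grammars*, Report CS-R9351, CWI, Amsterdam.

Kanazawa, M., 1998, *Learnable Classes of Categorial Grammars*, CSLI Publications, Stanford.

Kelemenová, A., 1984, Complexity of normal form grammars, *Theoretical Computer Science* **28**, 299–314.

Ogden, W., R. J. Ross, and K. Winklmann, 1985, An "interchange lemma" for context-free languages, *SIAM Journal on Computing* **14**, 410–415.

Rosenkrantz, D. J., 1967, Matrix equations and normal forms for context-free grammars, *Journal of the ACM* **14**, 501–507.

Shinohara, T., 1990, Inductive inference from positive data is powerful, in *The 1990 Workshop on Computational Learning Theory*, pp. 97–110, Morgan Kaufmann, San Mateo, CA.

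Vishnikin, M. and A. Okhotin, 2025, Categorial grammars with unique category assignment, arXiv:2505.14559.
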